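\documentclass[smallextended,envcountsect]{svjour3}
\smartqed
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prox}{\operatorname{prox}}

\begin{document}

\title{Limits of Projected Variable Smoothing and the Proximal Complexity of Linear Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Limits of Projected Variable Smoothing}
\institute{}
\maketitle

\begin{abstract}
We study how far projected variable smoothing can be improved for minimizing the sum of a smooth function and a Lipschitz weakly convex function on a subspace of codimension $m$. We count the gradient and proximal evaluations of deterministic methods in arbitrarily large dimension, and we use the notion of $\epsilon$-approximate solution of L\'opez-Rivera, P\'erez-Aros and Vilches, who proved the bound $\mathcal{O}(\epsilon^{-3})$. First, for methods that evaluate the proximity operator only at points of the subspace, the optimal complexity is $\Theta(\epsilon^{-5/2})$ for every $m\geq1$. Second, for methods that may evaluate it anywhere, the optimal complexity is $\Theta(\epsilon^{-2}\min\{m,\epsilon^{-1/2}\})$. Thus, on a hyperplane, every method of the first kind loses a factor $\epsilon^{-1/2}$. In addition, an example in the plane shows that, without Lipschitz continuity, projected variable smoothing can diverge on a coercive problem.
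\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{equation}\label{prob}
\min_{x\in V}h(x)+g(x),
\end{equation}
where $V$ is a vector subspace of codimension $m\geq 1$ in a Euclidean space $\H$, $h$ has a Lipschitz gradient, and $g$ is weakly convex and is accessed through its proximity operator. L\'opez-Rivera, P\'erez-Aros and Vilches \cite{LPV}, extending \cite{BW}, solve \eqref{prob} by projected gradient steps on $h+g_{\mu_k}$, where $g_{\mu}$ is the Moreau envelope and $\mu_k=Ck^{-\alpha}$. They also allow a linear operator inside $g$, which we take to be the identity. If $g$ is Lipschitz, they obtain $x\in V$ and $\mu>0$ such that
\begin{equation}\label{crit}
d\big(-\nabla h(x),\partial g(\prox_{\mu g}(x))+V^{\perp}\big)\leq\epsilon
\quad\text{and}\quad \|x-\prox_{\mu g}(x)\|\leq\delta
\end{equation}
in $\mathcal{O}(\epsilon^{-2}\delta^{-1})$ iterations, where $\delta=\epsilon^{2\alpha/(1-\alpha)}$ \cite[Theorem~4.1]{LPV}. We call such a pair $(x,\mu)$ an \emph{$(\epsilon,\delta)$-solution}. The case $\delta=\epsilon$ gives their bound $\mathcal{O}(\epsilon^{-3})$.

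This bound does not depend on $m$, although the number of constraints is often small. For instance, $m=1$ in the max dispersion problem solved in \cite[Sect.~7]{LPV}. We determine what each constraint costs, and whether smoothing can profit from having few of them. Call a method a \emph{smoothing method} if it evaluates proximity operators only at points of $V$. It may use adaptive smoothing parameters, arbitrary step sizes, momentum and unlimited memory. Normalize the smoothness, weak convexity and Lipschitz constants and the initial gap to $1$, and let $\epsilon^2\leq\delta\leq c$ for a small universal constant $c$. We prove that the optimal worst-case number of oracle calls, over all dimensions, is
\[
\begin{array}{ll}
\Theta\big(\epsilon^{-2}\delta^{-1/2}\big)&\text{for deterministic smoothing methods, for every }m\geq1,\\[2pt]
\Theta\big(\epsilon^{-2}\min\{m,\delta^{-1/2}\}\big)&\text{for all deterministic methods.}
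\end{array}
\]
Hence, for $\delta=\epsilon$, the exponent $3$ can be lowered to $5/2$ by smoothing, and no further, even on a hyperplane. A method that leaves $V$ pays only a factor $m$ over the unconstrained rate $\epsilon^{-2}$, and a number of constraints of order $\epsilon^{-1/2}$ already makes \eqref{prob} as hard as it can be. We also show that the boundedness of the iterates, which replaces Lipschitz continuity in \cite[Theorem~3.2]{LPV}, cannot be omitted and does not follow from coercivity.

The upper bound $\mathcal{O}(\epsilon^{-2}\delta^{-1/2})$ is a direct consequence of \cite{KMM}. For few functional constraints, Xu \cite{Xu} used cutting planes on the multipliers to reach the unconstrained rate up to logarithmic factors. Our algorithm shares its cuts among all subproblems, which makes the logarithm additive. Our main contributions are the lower bounds. Liu, Lin and Xu \cite{LLX} proved lower bounds for affinely constrained composite problems, for linear-span methods that cannot project onto the constraints. For smooth nonconvex-concave minimax problems with a gradient oracle, Pan, Zheng and Li \cite{PZL} obtained the optimal orders $\epsilon^{-3}$ and $\epsilon^{-5/2}$ for two notions of stationarity (see also \cite{WGY}). In \cite{LLX,PZL}, every stage of the hard instance has its own dual coordinates, so the number of constraints is at least of order $\epsilon^{-2}$. To our knowledge, no earlier lower bound gives the dependence on $m$ for \eqref{prob}, or separates smoothing methods from general ones.

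Our instance is a supremum function that reuses the same $m$ constraints in each of its $\epsilon^{-2}$ stages. It builds on the nonconvex chain of \cite{CDHS} and on the proximal chain of \cite{WS}. Reuse is difficult because a weakly convex function cannot forget the multipliers of earlier stages, and because the proximity operator is not local. We overcome this with an adaptive choice of signs, a vector balancing lemma, and a clock variable that excludes critical points mixing distant stages.

Section~\ref{sec_pre} fixes the oracle model. Section~\ref{sec_hard} constructs the hard function, and Sect.~\ref{sec_low} proves the lower bound in codimension $m$. Section~\ref{sec_hyp} treats smoothing on a hyperplane. Section~\ref{sec_alg} gives the matching algorithm, and Sect.~\ref{sec_conc} concludes. The balancing lemma is proved in the Appendix.

\section{Preliminaries}\label{sec_pre}
We write $P_Q$ for the projection onto a closed convex set $Q$ and $\mathbb{B}$ for the closed unit ball. A function $g$ is $\ell$-weakly convex if $g+\frac{\ell}{2}\|\cdot\|^2$ is convex. Its Moreau envelope is $g_\mu(u)=\min_{u'}g(u')+\frac{1}{2\mu}\|u'-u\|^2$, and $\prox_{\mu g}(u)$ is the minimizer.

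Let $g$ be also $L$-Lipschitz and let $2\ell\mu\leq1$. The following facts are standard (see, e.g., \cite[Sect.~3]{BW}). The function $g_\mu$ is $2\ell$-weakly convex and $L$-Lipschitz, it satisfies $g-\mu L^2/2\leq g_\mu\leq g$, and its gradient
\[
\nabla g_\mu(u)=\mu^{-1}(u-\prox_{\mu g}(u))\in\partial g(\prox_{\mu g}(u))
\]
is $\mu^{-1}$-Lipschitz. In particular, $(x,\mu)$ satisfies \eqref{crit} whenever
\begin{equation}\label{suff}
x\in V,\qquad \mu\leq\delta/L,\qquad \|P_V\nabla(h+g_\mu)(x)\|\leq\epsilon.
\end{equation}

The class $\mathcal{P}_m(\ell,L,\Delta)$ consists of the problems \eqref{prob}, in any finite dimension and with a starting point $x_0\in V$, such that $V$ has codimension $m$, $\nabla h$ is $\ell$-Lipschitz, $g$ is $\ell$-weakly convex and $L$-Lipschitz, and $(h+g)(x_0)-\inf_V(h+g)\leq\Delta$.

A \emph{method} is deterministic and knows $\H$, $V$, $x_0$ and all the constants. In one \emph{call}, it chooses $u\in\H$ and $\mu\in\left]0,1/(2\ell)\right]$ and receives $h(u)$, $\nabla h(u)$, $\prox_{\mu g}(u)$ and $g(\prox_{\mu g}(u))$. The last two items are equivalent to $\nabla g_\mu(u)$ and $g_\mu(u)$. All other computations, including $P_V$, are free. A smoothing method is one that always chooses $u\in V$. A method \emph{solves} the class if, on every instance, it returns $(x,\mu)\in V\times\left]0,1/(2\ell)\right]$ satisfying \eqref{crit}.

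We use three known results.
\begin{itemize}
\item[(R1)] If $f=\sup_{c\in\mathcal{C}}f_c$ is finite, $\mathcal{C}$ is convex, each $f_c$ is finite and $\ell$-weakly convex, and $c\mapsto f_c(u)$ is concave for all $u$, then $f_\mu=\sup_{c\in\mathcal{C}}(f_c)_\mu$ for $\mu<1/\ell$ \cite[Theorem~5.1]{LPV}.
\item[(R2)] For a function with $\ell$-Lipschitz gradient and initial gap $\Delta$, a deterministic method needs $\Omega(\ell\Delta/\epsilon^2)$ evaluations, in the worst case, to find a gradient of norm at most $\epsilon$ \cite{CDHS}.
\item[(R3)] For a $\rho$-weakly convex function with $M$-Lipschitz gradient, $M\geq\rho$, and initial gap $\Delta$, this can be done with $\mathcal{O}(\sqrt{M\rho}\,\Delta/\epsilon^2+\sqrt{M/\rho}\,\log(2M/\rho))$ evaluations of the function and its gradient \cite[eq.~(6)]{KMM}.
\end{itemize}

\section{A hard supremum function}\label{sec_hard}
Fix integers $n,T\geq1$ and a number $L_0>0$, and set
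\[
\epsilon_0=10^{-5},\quad \nu=\epsilon_0/n^2,\quad N=T(n+1),\quad R=4\sqrt{T+1},\quad \Lambda=R+2n+1.
\]
Let $E=Z\oplus S\oplus W$ be an orthogonal sum with $\dim Z=\dim S=2N+2$ and $\dim W=m-1$. The components of $v\in E$ are denoted by $v_Z$, $v_S$, $v_W$. We take
\[
\H=\R\times E\times\R,\qquad V=\{(\theta,v,r):v_W=0,\ r=0\}.
\]

The \emph{stage} of an index $j\in\{0,\ldots,N\}$ is $t_j=\lceil j/(n+1)\rceil$. The index $t(n+1)$ is the \emph{key} of stage $t$, and the other indices are \emph{links}. Thus stage $0$ is a single key, and every later stage consists of $n$ links followed by a key. Let $a_0,\ldots,a_N$ be pairwise orthogonal vectors and let $w_0,\ldots,w_N\in W$, where
\[
\begin{array}{lll}
a_j\in Z,&\|a_j\|=1,\ w_j=0&\text{ if $j$ is a key},\\
a_j\in S,&\|a_j\|=\|w_j\|=n^{-1/2}&\text{ if $j$ is a link}.
\end{array}
\]
We assume that the $w_j$ of each stage are pairwise orthogonal, and we put $d_t=n\sum_{t_j=t}w_j$. Then $\|d_t\|\leq n$, and $\langle d_t,w_j\rangle=1$ for the links $j$ of stage $t$. Between different stages we only assume that
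\begin{equation}\label{bal}
|\langle d_t,w_j\rangle|\leq|t-t_j|/100\quad\text{whenever }t_j\neq t.
\end{equation}

Let $\chi$ be the convex function with $\chi(0)=0$ and $\chi'(s)=\min\{\max\{s,0\}/10,5\}$. Define
\begin{gather*}
b_j=2\sum_{i<j}a_i+a_j+w_j,\qquad c_t(\vartheta)=\frac{t}{100}+\frac{\vartheta}{10}+\chi(t-\vartheta),\\
\Psi(\vartheta,p)=\max_{0\leq j\leq N}\{\langle p,b_j\rangle-c_{t_j}(\vartheta)\},\qquad
D=\{p\in E:\|p\|\leq\Lambda,\ \|p_W\|\leq2n\}.
\end{gather*}
For $u=(\theta,v,r)$, the instance is given by
\begin{align*}
h(u)&=-\max_{q\in Z,\,\|q\|\leq R}\{\langle q,v\rangle-\tfrac12\|q\|^2\},\\
g(u)&=L_0r+\max_{\vartheta\in\R,\,p\in D}\Big\{\langle p,v\rangle-\frac{\nu}{2}\|p\|^2-\frac12(\theta-\vartheta)^2-\Psi(\vartheta,p)\Big\},
\end{align*}
and $x_0=(0,a_0,0)$. The gradient $\nabla h(u)=(0,-P_{R\mathbb{B}}v_Z,0)$ is $1$-Lipschitz, and $g+\theta^2/2$ is convex. Informally, $h$ rewards progress along $b_0,b_1,\ldots,b_N$. Only the keys satisfy the constraints, but the oracle will disclose a key only after the links before it. The variable $\theta$ is the clock.

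The expression maximized in $g$ is strongly concave in $(\vartheta,p)$, because $\chi'$ is $\frac1{10}$-Lipschitz. Let $\mu\in[0,1/2]$ and $\sigma=\nu+\mu$, with the convention $g_0=g$. By (R1),
\begin{equation}\label{env}
g_\mu(u)=L_0r-\frac{\mu L_0^2}{2}+\max_{\vartheta\in\R,\,p\in D}\Big\{\langle p,v\rangle-\frac{\sigma}{2}\|p\|^2-\frac{(\theta-\vartheta)^2}{2(1-\mu)}-\Psi(\vartheta,p)\Big\}.
\end{equation}
The maximizer $(\vartheta,p)$ is unique, and $g_\mu$ is differentiable with
\begin{equation}\label{grad}
\nabla g_\mu(u)=\Big(\frac{\vartheta-\theta}{1-\mu},\,p,\,L_0\Big).
\end{equation}
By the minimax theorem, the maximum in \eqref{env} equals the minimum over probability vectors $\lambda=(\lambda_j)$ of
\begin{equation}\label{primal}
\max_{p\in D}\Big\{\langle p,v-\bar b\rangle-\frac\sigma2\|p\|^2\Big\}
+\max_{\vartheta\in\R}\Big\{\sum_j\lambda_jc_{t_j}(\vartheta)-\frac{(\theta-\vartheta)^2}{2(1-\mu)}\Big\},
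\end{equation}
where $\bar b=\sum_j\lambda_jb_j$. Every minimizer $\lambda$ is supported on indices attaining $\Psi(\vartheta,p)$ and satisfies
\begin{equation}\label{kkt}
\frac{\vartheta-\theta}{1-\mu}=\frac1{10}-\sum_j\lambda_j\chi'(t_j-\vartheta),\qquad p=P_D\Big(\frac{v-\bar b}{\sigma}\Big).
\end{equation}
The optimality conditions of this projection give $0<\beta_2\leq\beta_1\leq1$ such that
\begin{equation}\label{proj}
\sigma(p_Z+p_S)=\beta_1P_{Z\oplus S}(v-\bar b),\qquad \sigma p_W=\beta_2(v-\bar b)_W,
\end{equation}
with $\beta_1=1$ if $\|p\|<\Lambda$.

\begin{lemma}\label{lem_const}
The function $g$ is Lipschitz with constant $L_0+6\sqrt T+8n$, and $(h+g)(x_0)-\inf_V(h+g)\leq9T$.
\end{lemma}
\begin{proof}
By \eqref{grad} and \eqref{kkt}, $\|\nabla g\|\leq5+\Lambda+L_0$, which gives the first claim. Keeping only $j=0$ in $\Psi$, we get $g(x_0)\leq\max_\vartheta\{c_0(\vartheta)-\vartheta^2/2\}\leq1/2=-h(x_0)$. For $u\in V$, take $\vartheta=\theta$ and $p=P_{R\mathbb{B}}v_Z$ in the definition of $g$. We have $h(u)+\langle p,v\rangle=\|p\|^2/2$, $\|(b_j)_Z\|\leq R/2$ and $c_t\geq-1/20$. Hence
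\[
(h+g)(u)\geq\tfrac14\|p\|^2-\tfrac R2\|p\|-\tfrac1{20}\geq-\tfrac{R^2}{4}-\tfrac1{20}\geq-9T,
\]
which ends the proof. \qed
\end{proof}

The next result shows that all approximate critical points lie at the end of the chain.

\begin{proposition}\label{prop_crit}
Let $\mu\in[0,\nu]$ and let $u=(\theta,v,0)\in V$ satisfy $\|P_V\nabla(h+g_\mu)(u)\|\leq\epsilon_0$. Then $\langle v,a_N\rangle\geq0.4$.
\end{proposition}
\begin{proof}
Take $\vartheta,p,\lambda$ as above and note that $\sigma\leq2\epsilon_0/n^2$. We write $\E$ for the mean over $j$ with weights $\lambda_j$, and we set $\xi=p_Z+p_S$, $y=p_W$, $\bar z=\bar b_Z$ and $\bar w=\bar b_W$. The coordinate of $\bar z$ along $a_{t(n+1)}$ is
\[
\bar z_t=\lambda_{t(n+1)}+2\lambda\{j:t_j>t\}.
\]
It belongs to $[0,2]$ and is nonincreasing in $t$. By \eqref{grad} and \eqref{kkt}, the hypothesis gives
\begin{equation}\label{stat}
|\E\chi'(t_j-\vartheta)-0.1|\leq\epsilon_0,\qquad\|\xi-P_{R\mathbb{B}}v_Z\|\leq\epsilon_0.
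\end{equation}

\emph{Step 1: comparison with the keys.} By \eqref{stat}, $\|p\|<\Lambda$. Thus $v_Z=\bar z+\sigma p_Z$ by \eqref{proj}, and $\|v_Z\|\leq R/2+\sigma(R+1)\leq R$. Substituting in \eqref{stat}, we obtain
\begin{equation}\label{force}
\|\xi-\omega\bar z\|\leq2\epsilon_0,\qquad\text{where }\omega=(1-\sigma)^{-1}\in[1,1.01].
\end{equation}
Moreover, $y$ maximizes $-\langle y,\bar w\rangle-\frac\sigma2\|y\|^2$ over $\|y\|\leq2n$, so that
\[
-\langle y,\bar w\rangle\geq2n\|\bar w\|-2\sigma n^2\geq 2n\|\bar w\|-4\epsilon_0.
\]
Let $\phi(t)=\langle p,b_{t(n+1)}\rangle-c_t(\vartheta)$ and $\phi^*=\max_{0\leq t\leq T}\phi(t)$. If $j$ is a link of stage $t$, then $P_{Z\oplus S}(b_{t(n+1)}-b_j)$ has norm at most $3$ and $Z$-component $a_{t(n+1)}$. Since $\bar z_t\geq0$, \eqref{force} gives, for every $j$,
\[
\langle p,b_j\rangle-c_{t_j}(\vartheta)\leq\phi(t_j)+\langle y,w_j\rangle+6\epsilon_0.
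\]
The mean of the left-hand side is $\Psi(\vartheta,p)\geq\phi^*$. Therefore
\begin{equation}\label{star}
\E[\phi^*-\phi(t_j)]+2n\|\bar w\|\leq10\epsilon_0.
\end{equation}

\emph{Step 2: $\lambda$ concentrates on two stages.} The points $b_j$ of two consecutive keys are at distance $\sqrt6$. By \eqref{force}, for $0\leq t<T$ we have $|\phi(t+1)-\phi(t)-I_t|\leq6\epsilon_0$, where
\[
I_t=\omega(\bar z_t+\bar z_{t+1})-0.01-\int_t^{t+1}\chi'(s-\vartheta)\,ds.
\]
The sequence $(I_t)$ is nonincreasing. We claim that $I_t$ and $I_{t+1}$ cannot both belong to $[-0.02,0.02]$. Put $s=t+1-\vartheta$.
\begin{itemize}
\item Let $s\leq0$. By \eqref{stat}, $\lambda\{j:t_j>\vartheta\}\geq(0.1-\epsilon_0)/5\geq0.019$. Hence $I_t\geq4\cdot0.019-0.01>0.02$.
\item Let $s\geq50$. Then $I_{t+1}\leq4.04-5<-0.02$.
\item Let $0<s<50$. Then $I_t-I_{t+1}\geq\chi(s+1)-2\chi(s)+\chi(s-1)\geq0.05$.
\end{itemize}
This proves the claim, so $|I_t|\leq0.02$ for at most one $t$. Consequently, there is a set $J$ of one or two consecutive stages such that $\phi^*-\phi(t)\geq0.01\,d(t,J)$ for all $t$. By \eqref{star},
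\begin{equation}\label{conc}
\lambda\{j:t_j\notin J\}\leq\E\,d(t_j,J)\leq1000\epsilon_0.
\end{equation}

\emph{Step 3: $\lambda$ concentrates on keys.} Let $d_J=\sum_{t\in J}d_t$, so that $\|d_J\|\leq2n$. By \eqref{bal}, $\langle d_J,w_j\rangle\geq1/2$ if $j$ is a link with $t_j\in J$, and $\langle d_J,w_j\rangle\geq-d(t_j,J)$ for every other $j$. Since $\langle d_J,\bar w\rangle\leq10\epsilon_0$ by \eqref{star}, it follows from \eqref{conc} that the links with $t_j\in J$ have total weight at most $2020\epsilon_0$. Thus the keys of $J$ have total weight at least $1-3020\epsilon_0$, and the key of some stage $t$ has weight at least $0.47$.

\emph{Step 4: this key is the last one.} By \eqref{stat}, $\chi'(t-\vartheta)\leq0.22$. If $t<T$, then $I_t\geq0.47-0.01-0.27$, whence $\phi^*-\phi(t)\geq0.18$. This contradicts \eqref{star}. Hence $t=T$ and $\bar z_T\geq0.47$. The result follows from $v_Z=\bar z+\sigma p_Z$ and \eqref{force}. \qed
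\end{proof}

\section{Lower bound in codimension $m$}\label{sec_low}
We choose the vectors $a_j$ and $w_j$ while the method runs. There is no room in $W$ to make a new $w_j$ orthogonal to the whole past. The following lemma provides a substitute, in which the permitted error grows with age. Its proof is given in the Appendix.

\begin{lemma}\label{lem_bal}
There is a universal constant $K$ with the following property. Let $\dim W\geq Kn$, and let $U_1,U_2,\ldots$ be finitely many families, each with at most $4n$ vectors from the unit ball of $W$. In each of $n$ rounds, we are shown at most $2n$ vectors, we select a unit vector of $W$ orthogonal to them, and its sign is then fixed arbitrarily. The selections can be made so that the resulting vectors $e_1,\ldots,e_n$ satisfy
\[
\sqrt n\,|\langle q,e_l\rangle|\leq\frac{i}{200}\quad\text{and}\quad|\langle q,e_1+\cdots+e_n\rangle|\leq\frac{i}{200}\quad\text{for all }l,\ i\text{ and }q\in U_i.
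\]
\end{lemma}

\begin{theorem}\label{teo_low}
There is a universal constant $c>0$ such that, if
\begin{equation}\label{range}
\epsilon^2\leq c\,\ell\Delta,\qquad\ell\Delta\leq L^2,\qquad\ell\delta\leq cL,
\end{equation}
then every deterministic method that solves $\mathcal{P}_m(\ell,L,\Delta)$ makes, on some instance, at least
\[
c\,\frac{\ell\Delta}{\epsilon^2}\,\min\Big\{m,\sqrt{\frac{L}{\ell\delta}},\frac L\epsilon\Big\}\quad\text{calls.}
\]
\end{theorem}
\begin{proof}
Rescaling the variable and the objective preserves the ratios $\ell\Delta/\epsilon^2$, $L/\epsilon$ and $L/(\ell\delta)$. We may therefore assume that $\ell=1$ and $\epsilon=\epsilon_0$. If $m<K+1$, the result follows from (R2), with $g=0$ and $h=h\circ P_V$. Otherwise, set
\[
L_0=\frac L3,\qquad T=\Big\lfloor\frac{\Delta}{1296}\Big\rfloor,\qquad
n=\Big\lfloor\min\Big\{\frac{m-1}{K},\sqrt{\frac{\epsilon_0L}{3\delta}},\frac{L}{48}\Big\}\Big\rfloor.
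\]
For small $c$ we have $n,T\geq1$. By Lemma~\ref{lem_const}, the instances of Sect.~\ref{sec_hard} belong to the class, and $g$ is even $\frac23L$-Lipschitz. It suffices to show that $N-1$ calls are not enough. We add dummy calls if the method stops earlier.

\emph{The adversary.} Fix $a_0$. The function $h$ does not depend on any later choice. Let $(\theta_k,v_k,r_k)$ and $\mu_k$ be the $k$th call, $1\leq k\leq N-1$. Choose $a_k$ orthogonal to $a_0,\ldots,a_{k-1}$ and to $v_1,\ldots,v_k$, and choose $w_k$ as described below. Answer with \eqref{env} and \eqref{grad}, where $\Psi$ is replaced by the maximum $\Psi_k$ over $j\leq k$. Denote the maximizer by $(\vartheta_k,p_k)$ and put $y_k=(p_k)_W$. At the end, choose $a_N$ orthogonal to all the previous $a_j$ and $v_j$, and to the $E$-component of the output.

For the links of stage $t$, we take $w_k=e/\sqrt n$, where the vectors $e$ come from the $n$ rounds of Lemma~\ref{lem_bal}. The family $U_i$ consists of $d_{t-i}/n$ and of the vectors $\sqrt n\,w_j$ and $y_j/(2n)$ of stage $t-i$, for $1\leq i<t$. The vectors shown in a round are the earlier $w_j$ and $y_j$ of stage $t$. This guarantees \eqref{bal}, as well as
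\begin{equation}\label{age}
|\langle y_k,w_l\rangle|\leq(t_l-t_k)/100\quad\text{for all }l>k.
\end{equation}

It remains to fix the sign of $w_k$. We minimize \eqref{primal}, restricted to $j\leq k$, jointly over this sign and $\lambda$. Let $q=(v_k)_W-\sum_{j<k}\lambda_jw_j$. The sign enters \eqref{primal} only through $\|q-\lambda_kw_k\|$, and \eqref{primal} is nondecreasing in this norm. Hence we can, and do, take a joint minimizer with $\langle q,w_k\rangle\geq0$.

\emph{Consistency.} By \eqref{proj}, $\langle p_k,a_l\rangle=0$ for $l>k$. Moreover, with $\sigma=\nu+\mu_k$,
\[
\sigma\langle p_k,a_k\rangle=-\beta_1\lambda_k\|a_k\|^2\leq-\beta_2\lambda_k\|w_k\|^2\leq\sigma\langle p_k,w_k\rangle.
\]
This also holds if $k$ is a key, since then $w_k=0$. By \eqref{age} and the monotonicity of $\chi$, we deduce that, for all $l>k$,
\[
\langle p_k,b_l-b_k\rangle=\langle p_k,a_k-w_k\rangle+\langle y_k,w_l\rangle\leq\frac{t_l-t_k}{100}\leq c_{t_l}(\vartheta_k)-c_{t_k}(\vartheta_k).
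\]
Thus $\Psi(\vartheta_k,p_k)=\Psi_k(\vartheta_k,p_k)$. Since $\Psi\geq\Psi_k$ everywhere, $(\vartheta_k,p_k)$ is also the maximizer in \eqref{env} for the final function, with the same value. Therefore all the answers are correct for the final instance.

\emph{The output.} Suppose that the output $(x,\mu)$ satisfies \eqref{crit}. By \eqref{grad}, $\delta\geq\mu\|\nabla g_\mu(x)\|\geq\mu L/3$, so $\mu\leq\nu$. Since $g$ is differentiable, $\partial g(\prox_{\mu g}(x))=\{\nabla g_\mu(x)\}$, whence $\|P_V\nabla(h+g_\mu)(x)\|\leq\epsilon_0$. Proposition~\ref{prop_crit} now contradicts the choice of $a_N$. \qed
\end{proof}

\section{Projected smoothing on a hyperplane}\label{sec_hyp}
\subsection{Lipschitz functions}
The next lemma shows that the restrictions to $V$ of the Moreau envelopes do not reveal the codimension: all of $V^\perp$ can be replaced by one coordinate.

\begin{lemma}\label{lem_col}
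Let $g\colon\H\to\R$ be differentiable and $L_1$-Lipschitz, with $g+\frac\ell2\|P_V\cdot\|^2$ convex. For $(x,s)\in V\times\R$, define
\[
\widetilde g(x,s)=\inf_{w\in V^\perp}\big\{g(x+w)+L_1\max\{\|w\|-s,0\}\big\}.
\]
Then $\widetilde g$ is $\ell$-weakly convex and $\sqrt2L_1$-Lipschitz, and $\widetilde g(\cdot,0)=g$ on $V$. Let $x\in V$ and $2\ell\mu\leq1$, and write $\prox_{\mu g}(x)=x'+w'$ with $x'\in V$ and $w'\in V^\perp$. Then
\[
\prox_{\mu\widetilde g}(x,0)=(x',\|w'\|),\qquad\widetilde g(x',\|w'\|)=g(x'+w'),
\]
and every element of $\partial\widetilde g(x',\|w'\|)$ has $V$-component $P_V\nabla g(x'+w')$.
\end{lemma}
\begin{proof}
Since $g$ is $L_1$-Lipschitz, $\widetilde g(x,s)=\min_{\|w\|\leq s}g(x+w)$ for $s\geq0$, and $\widetilde g(x,s)=g(x)+L_1|s|$ for $s<0$. The function $\widetilde g+\frac\ell2\|x\|^2$ is a partial infimum of a convex function, and $\widetilde g$ is $L_1$-Lipschitz in each of its two variables. This proves the first assertions. Next,
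\[
\widetilde g_\mu(x,0)=\min_{x''\in V,\ \|w\|\leq s}\Big\{g(x''+w)+\frac{\|x''-x\|^2+s^2}{2\mu}\Big\}=g_\mu(x),
\]
and the minimum is attained at $(x'',w,s)=(x',w',\|w'\|)$. This gives the two equalities. Finally, the differentiable function $g(\cdot+w')$ majorizes $\widetilde g(\cdot,\|w'\|)$ on $V$ and agrees with it at $x'$, which gives the last claim. \qed
\end{proof}

\begin{theorem}\label{teo_smooth}
Assume \eqref{range} and let $m\geq1$. Every deterministic smoothing method that solves $\mathcal{P}_m(\ell,L,\Delta)$ makes, on some instance, at least
\[
c\,\frac{\ell\Delta}{\epsilon^2}\,\min\Big\{\sqrt{\frac{L}{\ell\delta}},\frac L\epsilon\Big\}\quad\text{calls.}
\]
\end{theorem}
\begin{proof}
By adding coordinates on which nothing depends, it suffices to treat $m=1$. Consider the instances $(h,g)$ in the proof of Theorem~\ref{teo_low}, in a codimension so large that it does not restrict $n$. There $h=h\circ P_V$, and $g$ satisfies the hypotheses of Lemma~\ref{lem_col} with $L_1=2L/3$. Hence $(h,\widetilde g)$, with the hyperplane $V\times\{0\}$, belongs to $\mathcal{P}_1(\ell,L,\Delta)$. By Lemma~\ref{lem_col}, a call to $(h,\widetilde g)$ at a point of the hyperplane is simulated by one call to $(h,g)$, and the two problems have the same $(\epsilon,\delta)$-solutions. It remains to apply the proof of Theorem~\ref{teo_low} to the simulating method. \qed
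\end{proof}

\subsection{Functions that are not Lipschitz}
For $h=0$, the algorithm of \cite{LPV} reads
\begin{equation}\label{pvs}
x_{k+1}=P_V\prox_{\mu_kg}(x_k),\qquad\mu_k=Ck^{-\alpha}.
\end{equation}
If $g$ is finite, nonnegative and weakly convex, and $(x_k)$ is bounded, then $\|x_k-\prox_{\mu_kg}(x_k)\|=\mathcal{O}(k^{-\alpha})$ by \cite[Theorem~3.2]{LPV}. Without boundedness, this residual need not tend to zero.

\begin{proposition}\label{prop_div}
Let $V=\R\times\{0\}\subset\R^2$, $\alpha\in\left]0,1\right[$ and $C\in\left]0,1/4\right]$. There is a $2$-weakly convex function $g\colon\R^2\to[0,+\infty[$, coercive on $V$, such that, for all large $t_1$, the sequence \eqref{pvs} started at $(t_1,0)$ satisfies $\|x_k\|\to\infty$ and $\|x_k-\prox_{\mu_kg}(x_k)\|\geq1$ for all $k$.
\end{proposition}
\begin{proof}
Choose $\eta>0$ and $q$ with $\alpha(2+\eta)<q<2$. Let $\psi(t)=1+t^{-\eta}$ and define
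\begin{align*}
f_t(x,w)&=t^q[\psi(t)+\psi'(t)(x-t)-w]-(x-t)^2,\\
g(x,w)&=\max\Big\{0,\,-x,\,\sup_{t\geq1}f_t(x,w)\Big\}.
\end{align*}
The bracket is bounded in $t\geq 1$ and $q<2$, so $g$ is finite. It is $2$-weakly convex, and it is coercive on $V$ because $g(x,0)\geq x^q$ for $x\geq1$.

By the convexity of $\psi$, we have $g(t,\psi(t))=f_t(t,\psi(t))=0$ for $t\geq1$. Thus $\partial g(t,\psi(t))$ contains the segment from $0$ to $t^q(\psi'(t),-1)$. Since $\psi(t)\leq2$, it follows that
\begin{equation}\label{esc}
\prox_{\mu g}\big(t+\psi(t)\psi'(t),0\big)=(t,\psi(t))\quad\text{whenever }2t^{-q}\leq\mu\leq1/4.
\end{equation}
Given $t_1\geq1$, choose $t_{k+1}>t_k$ with $t_{k+1}+\psi(t_{k+1})\psi'(t_{k+1})=t_k$, which is possible by the intermediate value theorem. Then
\[
t_{k+1}^{2+\eta}-t_k^{2+\eta}\geq t_{k+1}^{1+\eta}(t_{k+1}-t_k)=\eta\,\psi(t_{k+1})\geq\eta,
\]
so $t_{k+1}^{2+\eta}\geq t_1^{2+\eta}+\eta k$. Since $q/(2+\eta)>\alpha$, for large $t_1$ we have $\mu_kt_{k+1}^q\geq2$ for all $k$. By \eqref{esc} and induction, $x_k=(t_k,0)$, and the residual is at least $\psi(t_{k+1})\geq1$. \qed
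\end{proof}

\section{An algorithm that leaves the subspace}\label{sec_alg}
We now match Theorem~\ref{teo_low}. As in \cite{Xu}, we apply cutting planes to the multiplier. We cut at the mean of an exponential density, a device also used in \cite{DJLPY}, and we let one potential account for both the cuts and the descent.

After a translation and a rescaling, $x_0=0$ and $\ell=1$. Assume that $\epsilon\leq L$ and set
\[
\mu=\min\Big\{\frac\delta L,\frac{\epsilon^2}{4L^2}\Big\},\qquad\tau=\frac{\epsilon^2}{10^4m},\qquad G=h\circ P_V+g_\mu.
\]
For $z\in V$, $y\in V^\perp$ and a finite set $B\subset\H$, define
\begin{gather*}
\mathcal{L}(u;z,y)=G(u)-\langle y,u\rangle+4\|u-z\|^2,\\
M(z,y)=\min_{u\in B}\mathcal{L}(u;z,y),\qquad\Pi(B,z)=\log\int_{V^\perp}e^{M(z,y)/\tau}dy.
\end{gather*}
In this section, $\E$ is the mean over $y\in V^\perp$ for the density proportional to $e^{M(z,y)/\tau}$, and $u(y)\in B$ is the first point that attains $M(z,y)$. Given $\bar u\in V$, let $Q(u;y)$ be $\mathcal{L}(u;z,y)$ with $h\circ P_V$ replaced by its linearization at $\bar u$. The functions $\mathcal{L}$ and $Q$ are strongly convex in $u$, with moduli $5$ and $6$. Since $(g_\mu)_{1/8}=g_{\mu+1/8}$, the minimizer of $Q(\cdot;y)$ is
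\[
u_y=q-\tfrac18\nabla g_{\mu+1/8}(q),\qquad\text{where }q=z+\tfrac18\big(y-P_V\nabla h(\bar u)\big).
\]
It costs one call, in general at a point outside $V$.

\begin{algorithm}[H]
\caption{Shared cuts on the multiplier}\label{alg}
\begin{algorithmic}
\Require an orthonormal basis $e_1,\ldots,e_m$ of $V^\perp$.
\State $z\gets0$ and $B\gets\{\pm(\epsilon^2/L)e_i:1\leq i\leq m\}$.
\Loop
\State $\bar y\gets\E y$ and $\bar u\gets\E u(y)$.
\If{$4\|z-\bar u\|^2\geq\tau$} $z\gets\bar u$.
\ElsIf{$Q(\bar u;\bar y)-Q(u_{\bar y};\bar y)>8m\tau$} $B\gets B\cup\{u_{\bar y}\}$.
\Else{} leave the loop.
\EndIf
\EndLoop
\State Maximize $y\mapsto Q(u_y;y)$ on $L\mathbb{B}\cap V^\perp$ to accuracy $\mu^2\epsilon^2/3$ by the center of gravity method.
\State \Return $(P_Vu_y,\mu)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{teo_up}
Let $\epsilon\leq L$. Algorithm~\ref{alg} solves $\mathcal{P}_m(\ell,L,\Delta)$ with
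\[
\mathcal{O}\Big(m\,\frac{\ell\Delta}{\epsilon^2}+m\log\frac{2mL}{\min\{\epsilon,\ell\delta\}}\Big)\quad\text{calls.}
\]
\end{theorem}
\begin{proof}
The initial points of $B$ give $M(0,y)\leq G(0)+5\epsilon^2-(\epsilon^2/L)\|y\|_\infty$, and they make the density decay exponentially for every $z$. We have $\nabla_yM=-P_{V^\perp}u(y)$ almost everywhere. Integration by parts shows that $\bar u\in V$ and that $\E\langle y-y',u(y)\rangle=m\tau$ for every $y'\in V^\perp$. Hence $\E\mathcal{L}(u(y);z,y')=\E M+m\tau$. With $M^*=\max_yM(z,y)$, the definition of $M$ and Jensen's inequality yield
\begin{equation}\label{gibbs}
M^*\leq\E M+m\tau,\qquad\mathcal{L}(\bar u;z,\bar y)\leq M^*+m\tau.
\end{equation}

\emph{Moving $z$ decreases $\Pi$ by at least $1$.} The function $M(z,y)-4\|z\|^2$ is jointly concave. Marginals of log-concave functions are log-concave \cite{Pre}, so $\varphi(z)=\tau\Pi(B,z)-4\|z\|^2$ is concave. For $d\in V$ and $s\in\left]0,1\right]$,
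\[
\varphi(z+d)-\varphi(z)\leq\frac{\varphi(z+sd)-\varphi(z)}{s}\leq\frac\tau s\log\E e^{-8s\langle u(y),d\rangle/\tau}.
\]
The right-hand side tends to $-8\langle\bar u,d\rangle$ as $s\to0$. Taking $d=\bar u-z$, we get $\tau\Pi(B,\bar u)\leq\tau\Pi(B,z)-4\|z-\bar u\|^2$.

\emph{Enlarging $B$ decreases $\Pi$ by at least $1/14$.} Let $\eta=Q(\bar u;\bar y)-Q(u_{\bar y};\bar y)>8m\tau$. By strong convexity, $3\|u_{\bar y}-\bar u\|^2\leq\eta$. The descent lemma and \eqref{gibbs} give
\[
\mathcal{L}(u_{\bar y};z,\bar y)\leq\mathcal{L}(\bar u;z,\bar y)-\tfrac56\eta\leq M^*-5m\tau.
\]
A half-space that contains the mean of a log-concave density has probability at least $1/e$ \cite[Lemma~5.12]{LV}. Thus $\mathcal{L}(u_{\bar y};z,y)\leq M^*-5m\tau$ with probability at least $1/e$. By \eqref{gibbs} and Markov's inequality, $M\geq M^*-4m\tau$ with probability at least $3/4$. Hence the integral loses a fraction of at least $(1/e-1/4)(1-1/e)>1/14$.

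\emph{Number of iterations.} Initially,
\[
\Pi\leq(G(0)+5\epsilon^2)/\tau+m\log(2m\tau L/\epsilon^2).
\]
For any $z$, let $y^*\in V^\perp$ be the gradient of $\mathcal{L}(\cdot;z,0)$ at its minimizer over $V$. Strong convexity gives $M(z,y)\geq\inf_VG-\|y-y^*\|^2/10$, so that we always have
\[
\Pi\geq\inf_VG/\tau+\tfrac m2\log(10\pi\tau).
\]
Since $G(0)-\inf_VG\leq\Delta+\epsilon^2$, the loop ends after $\mathcal{O}(m\Delta/\epsilon^2+m\log(2mL/\epsilon))$ iterations. Each uses at most four calls, and the initialization uses $2m+1$.

\emph{The last phase.} On $V$, the function $Q$ does not depend on $y$. Let $x^+$ be its minimizer there. When the loop ends, $3\|x^+-\bar u\|^2\leq8m\tau$ and $4\|z-\bar u\|^2<\tau$. Since $P_V(\nabla h(\bar u)+\nabla g_\mu(x^+))=8(z-x^+)$, we obtain
\[
\|P_V\nabla G(x^+)\|\leq9\|x^+-\bar u\|+8\|z-\bar u\|\leq\epsilon/2.
\]
The function $\gamma(y)=Q(u_y;y)$ is concave, with gradient $-P_{V^\perp}u_y$. It attains its maximum $Q(x^+;0)$ at $y^+=P_{V^\perp}\nabla g_\mu(x^+)\in L\mathbb{B}$. By strong convexity,
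\[
3\|u_y-x^+\|^2\leq\gamma(y^+)-\gamma(y)\leq\|y-y^+\|^2/12.
\]
After $k$ steps, the error of the center of gravity method is at most $(1-1/e)^{k/m}$ times the oscillation of the function \cite[Theorem~2.1]{Bub}, which here is at most $L^2/3$. Hence $\mathcal{O}(m\log(L/(\mu\epsilon)))$ calls give $\|u_y-x^+\|\leq\mu\epsilon/3$. As $\nabla G$ is Lipschitz with constant $1+1/\mu\leq5/(4\mu)$, the output satisfies \eqref{suff}. \qed
\end{proof}

\begin{corollary}
Let $m\geq1$ and $\epsilon^2\leq\delta\leq c$, with $c\leq1/2$ as in Theorem~\ref{teo_low}. The least worst-case number of calls needed to solve $\mathcal{P}_m(1,1,1)$ is $\Theta(\epsilon^{-2}\delta^{-1/2})$ for deterministic smoothing methods and $\Theta(\epsilon^{-2}\min\{m,\delta^{-1/2}\})$ for all deterministic methods, with universal constants.
\end{corollary}
\begin{proof}
The lower bounds are Theorems~\ref{teo_smooth} and \ref{teo_low}. Applying (R3) to $h+g_\delta$ on $V$, with $\rho=3$ and $M=1+1/\delta$, gives a smoothing method that reaches \eqref{suff} with $\mathcal{O}(\epsilon^{-2}\delta^{-1/2})$ calls. If $m\leq\delta^{-1/2}$, the bound of Theorem~\ref{teo_up} is $\mathcal{O}(m\epsilon^{-2})$. \qed
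\end{proof}

\section{Conclusions}\label{sec_conc}
For Lipschitz $g$, deterministic methods and the criterion \eqref{crit} with $\delta=\epsilon$, the bound $\mathcal{O}(\epsilon^{-3})$ of projected variable smoothing can be improved to $\epsilon^{-5/2}$, and no further, as long as the proximity operator is evaluated on $V$. Evaluations outside $V$ give the optimal order $\epsilon^{-2}\min\{m,\epsilon^{-1/2}\}$. A single constraint suffices both for this separation and for the divergence of the algorithm when $g$ is not Lipschitz.

Three questions remain. Our lower bounds do not cover randomized methods. They also use that the subdifferential in \eqref{crit} is taken at a proximal point of $x$, and we do not know the dependence on $m$ if any point within distance $\delta$ of $x$ is allowed instead. Finally, Algorithm~\ref{alg} computes exact means of log-concave densities in dimension $m$, so it is optimal in oracle calls only, and a practical method with the same bound would be of interest.

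\appendix
\section{Appendix: Proof of Lemma~\ref{lem_bal}}
The argument combines two ideas from discrepancy theory: the Gaussian measure argument of Gluskin \cite{Glu}, and walks that move orthogonally to the nearly tight constraints and to the gradient of a potential \cite{LM,LRR}.

Let $M=\dim W$ and let $s$ be the sum of the vectors obtained in the first $l$ rounds. We maintain the inequalities $|\langle q,s\rangle|\leq i/200$ for $q\in U_i$, and
\[
\Phi(s):=\sum_i\sum_{q\in U_i}i^{-2}\langle q,s\rangle^2\leq100\,nl/M.
\]
Call $q\in U_i$ \emph{tight} if $|\langle q,s\rangle|>i/400$. There are at most $400^2\Phi(s)\leq n$ tight vectors, provided that $K\geq1.6\cdot10^7$. Let $W'$ be the subspace of $W$ orthogonal to the vectors shown, to the tight vectors and to $\nabla\Phi(s)$. Its dimension $M'$ is at least $M-4n\geq M/2$.

Let $X$ be a standard Gaussian vector in $W'$ and let $\zeta$ be a standard normal variable. By \v{S}id\'ak's inequality \cite{Sid}, the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Thus
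\[
\mathbb{P}\big(|\langle q,X\rangle|\leq i^{1/4}\text{ for all }i\text{ and }q\in U_i\big)\geq\prod_{i\geq1}\mathbb{P}(|\zeta|\leq i^{1/4})^{4n}=e^{-K_0n},
\]
where $K_0$ is a finite universal constant. On the other hand, Chernoff's bound gives $\mathbb{P}(\|X\|^2\leq M'/4)\leq e^{-M'/4}$, which is smaller than $e^{-K_0n}$ if $K>8K_0$. Normalizing a suitable value of $X$, we find a unit vector $e\in W'$ such that
\[
|\langle q,e\rangle|\leq\frac{3\,i^{1/4}}{\sqrt M}\leq\frac{i}{400\sqrt n}\quad\text{for all }i\text{ and }q\in U_i.
\]
We select this vector. For either sign, $\langle q,s\pm e\rangle=\langle q,s\rangle$ if $q$ is tight, and $|\langle q,s\pm e\rangle|\leq i/200$ otherwise. Since $e$ is orthogonal to $\nabla\Phi(s)$,
\[
\Phi(s\pm e)-\Phi(s)=\Phi(e)\leq\frac{36n}{M}\sum_{i\geq1}i^{-3/2}\leq\frac{100n}{M}.
\]
Both inequalities are therefore maintained, which proves the lemma. \qed

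\begin{thebibliography}{99}
\bibitem{Xu} Xu, Y.: First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems. arXiv:2010.02282 (2020)
\end{thebibliography}

\end{document}
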